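# Limits of detectability for communities of heterogeneous size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Peel proposed that small communities in the sparse stochastic block model become visible to spectral clustering as successive eigenvalues of the signal matrix cross the Kesten–Stigum bound. We ask how far other methods can improve on this criterion in the assortative planted partition model with arbitrary community sizes. The answer is governed by a *residual* signal-to-noise ratio $\gamma_k$, computed after deleting all communities larger than the $k$th. Once $\gamma_k<1/e$, no local algorithm and no polynomial of degree $o(n^{1/3})$ beats a blind guess among the remaining nodes by more than a factor $e$ in squared correlation, even if the larger communities are revealed. Conversely, for distinct sizes, known parameters and a logarithmic condition on the signal, belief propagation recovers the communities in order for as long as $\gamma_k$ stays above $1$ by a fixed margin. Both constants are optimal. For a long sequence of sizes proportional to $k^{-\alpha}$ with $\alpha>1$, a bounded ratio of edge probabilities and large signal strength $s$, only about $s^{1/(2\alpha)}$ eigenvalues pass the criterion. Belief propagation recovers of order $s^{1/(1+\alpha)}$ communities, and neither class of estimators improves this exponent. For $0<\alpha\le1$ the threshold is exactly $\gamma_k=1/e$.

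## I. Introduction

The communities of a large network rarely have a characteristic size. Broad size distributions, often close to power laws, have been reported in communication and co-purchasing networks [1, 2]. For such networks the natural question is how far down the ranking by size an algorithm can go.

The usual setting for this question is the stochastic block model (SBM) [3]. When all communities have the same expected degree, the Kesten–Stigum bound [4, 5] determines which eigenvalues of the signal matrix are seen by non-backtracking and Bethe Hessian methods [6, 7]. Li and Peel [8] applied the same criterion to networks with two classes of communities, a majority and a minority, and obtained three phases for spectral clustering. They also found numerically that belief propagation (BP) resolves minorities earlier. Their work leaves open how large this advantage can be and what limits it.

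Two known mechanisms could give such an advantage. The first is peeling: deleting a large community removes noise and exposes smaller ones. It was introduced by Ailon, Chen and Xu [9] and developed in Refs. [10, 11], whose sufficient conditions involve essentially the residual ratio used here. Those results concern exact recovery, require at least logarithmic degrees, and lose logarithmic factors. The optimality argument of Ref. [10] uses the planted clique conjecture and applies to one cluster among singletons. Common-neighbor counts also find small communities [12], but need communities that are far from tree-like.

The second mechanism is nonlinear amplification of degree differences, studied for unequal groups by the cavity method in Ref. [13]. For a single hidden community it lets BP succeed at signal-to-noise ratio $1/e$ [14–16]. In the low-degree framework of Schramm and Wein [17], Sohn and Wein [18] proved sharp lower bounds for a single hidden community and for block models with equal expected degrees. A planted partition with heterogeneous sizes belongs to neither case.

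Here we prove a lower bound that holds for every size distribution. It shows that peeling, together with a gain of at most $e$, accounts for everything that local algorithms and low-degree polynomials can do. We also prove that, for distinct sizes and sufficient signal, BP achieves the gain from peeling at bounded degree, with no loss in the constant. The lower bound concerns these two classes of estimators. It is evidence, not proof, of hardness for all polynomial-time algorithms.

We first recall the eigenvalue criterion and define our measures of recovery. We then state the two thresholds and derive the lower one from a matrix recursion. Next we analyze BP, and finally we compare the thresholds with the eigenvalue criterion for specific size distributions. The two longer derivations are in the appendices.

## II. Eigenvalue criterion and measures of recovery

Each of $n$ nodes independently receives a label $\psi_i\in\{1,\dots,q\}$ with probabilities $\pi_1\ge\dots\ge\pi_q>0$. Given the labels, the adjacency entries $A_{uv}$, $u<v$, are independent, with $p_{\rm in}=a/n$ and $p_{\rm out}=b/n$, where $a>b>0$. The parameters $a,b,q,\pi$ are fixed as $n\to\infty$. We write

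$$\delta=a-b,\qquad s=\frac{\delta^2}{b},\qquad s_0=\frac{\delta^2}{a}\le\min(s,\delta),$$

and call $s$ the signal strength.

The signal matrix $\mathrm{diag}(\pi)(\delta\mathbf I+b\mathbf J)$ is similar to $\delta\,\mathrm{diag}(\pi)+b\sqrt\pi\sqrt\pi^{\,\rm T}$. Hence $b\le\lambda_1\le a$, and interlacing gives $\lambda_r\ge\delta\pi_r\ge\lambda_{r+1}$. The criterion of Ref. [8] counts the eigenvalues with $\lambda_r^2>\lambda_1$. Their number $K_{\rm sp}$ satisfies

$$\#\{k:s_0\pi_k^2>1\}\le K_{\rm sp}\le1+\#\{k:s\pi_k^2>1\}\le1+\sqrt s. \tag{1}$$

We run BP with known parameters, starting from $x^0_{u\to v}=\pi$ and iterating

$$x^{t+1}_{u\to v}(c)\propto\pi_c\,e^{-\delta\pi_c}\prod_{w\in\partial u\setminus v}\bigl(b+\delta x^t_{w\to u}(c)\bigr). \tag{2}$$

The marginal $x_u^{t+1}$ uses the product over all neighbors. Node $u$ is assigned to community $k$ if $x_u^t(k)>1/2$. The *relative error* for community $k$ is the limit, as $n\to\infty$, of the expected number of false positives and false negatives divided by $n\pi_k$.

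For fixed $t$, the labeled depth-$t$ neighborhood of a node converges in total variation to that of a Galton–Watson tree [19]. In this tree a node with label $c$ has a Poisson number of children of each label $c'$, with mean $\pi_{c'}(b+\delta\mathbb 1\{c=c'\})$. Let $P_c$ be the law of the unlabeled tree given root label $c$, and let $P=\sum_c\pi_cP_c$. Under $P_c$, the subtrees at the children of the root form a Poisson process with intensity

$$\mu_c=bP+\delta\pi_cP_c. \tag{3}$$

Equation (2) is Bayes' rule for this process. On the tree, $x^t$ is therefore the posterior of the root label given the first $t$ levels.

For lower bounds we use a weaker notion of success. For an estimator $f$ and $\ell\in\{1,2\}$, define

$$\mathrm{Corr}^2_{k,\ell}(f)=\frac{\mathbb E\bigl[f\,\mathbb 1\{\psi_1=\dots=\psi_\ell=k\}\bigr]^2}{\pi_k^\ell\,\mathbb E[f^2]}\in[0,1],$$

with $0/0=0$. For a yes/no estimator this is precision times recall. The case $\ell=2$ remains meaningful when sizes tie and communities cannot be named. A *local estimator* is a function of a fixed-depth neighborhood of node 1, and we evaluate it on the limiting tree. BP with any fixed number of iterations is local.

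## III. Detectability of communities of arbitrary size

### A. Thresholds for the residual signal-to-noise ratio

Deleting communities $1,\dots,k-1$ leaves a fraction $M_k=\sum_{c\ge k}\pi_c$ of the nodes. We define

$$\gamma_k=\frac{s\,\pi_k^2}{M_k},\qquad \zeta_k=\frac{\sum_{c\ge k}\pi_c^2}{\pi_kM_k}.$$

The *residual signal-to-noise ratio* $\gamma_k$ exceeds the quantity $s\pi_k^2$ in Eq. (1) by the factor $1/M_k$. The number $\zeta_k\in(0,1]$ is small when most remaining nodes lie in communities much smaller than the $k$th.

**Theorem 1 (barrier).** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Suppose that some index $j$ satisfies either*

- *(i) $\gamma_j\le(1-\varepsilon)/e$, or*
- *(ii) $\gamma_j\le1-\varepsilon$ and $\pi_q\ge(1-1/C)\pi_j$.*

*Let $k\ge j$. Then every local estimator has $\mathrm{Corr}^2_{k,1}\le e\,\pi_k/M_j$. Every polynomial $f$ of degree $D=o(n^{1/3})$ in the adjacency entries has*

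$$\mathrm{Corr}^2_{k,\ell}(f)\le(1+o(1))\Bigl(\frac{e\,\pi_k}{M_j}\Bigr)^{\ell},\qquad\ell=1,2. \tag{4}$$

*Both bounds hold even if communities $1,\dots,j-1$ are revealed, with the coefficients of $f$ depending arbitrarily on them.*

Answering "yes" for all unrevealed nodes already scores $(\pi_k/M_j)^\ell$. Thus the network improves on this blind guess by a factor of at most $e$ per node.

**Theorem 2 (recovery).** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ with the following property. Suppose that $\pi_1>\dots>\pi_K>\pi_{K+1}$, where $\pi_{q+1}=0$, that*

$$s_0\pi_K\ge C\log(2/\pi_K), \tag{5}$$

*and that each $k\le K$ satisfies either*

- *(i) $\gamma_k\ge1+\varepsilon$, or*
- *(ii) $\gamma_k\ge(1+\varepsilon)/e$ and $\zeta_k\le1/C$.*

*Then BP, after a number of iterations independent of $n$, has relative error at most $\varepsilon$ for each of the communities $1,\dots,K$.*

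Each case (ii) shows that the constant in case (i) of the other theorem is optimal. Many nearly equal communities have threshold $1$, and a community followed by a diffuse tail has threshold $1/e$. Section V gives explicit diffuse tails.

### B. A matrix recursion for the residual network

Both parts of Theorem 1 reduce to one recursion. Here and in Sec. III C and Appendix A, labels range over $j,\dots,q$, and $p_c=\pi_c/M_j$. Note that $sM_jp_j^2=\gamma_j$. For parameters $\theta,\eta>0$, let $G^0$ be the all-ones matrix and set

$$\begin{aligned}
H^t_{cc'}&=\theta\bigl(p_cp_{c'}+\eta\,p_c\mathbb 1\{c=c'\}\bigr)G^t_{cc'},\\
G^{t+1}_{cc'}&=\sum_\sigma p_\sigma\exp\bigl(H^t_{cc'}-H^t_{c\sigma}-H^t_{\sigma c'}+H^t_{\sigma\sigma}\bigr).
\end{aligned} \tag{6}$$

The term in $\eta$ will pay for cycles in the bound for polynomials.

**Lemma 1.** *Under either hypothesis of Theorem 1, there are $\theta>sM_j$ and $\eta\in(0,1]$ such that $G^t_{cc}\le e$ for all $t$ and $c$.*

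*Proof.* We track $R^t_{cc'}=H^t_{cc}+H^t_{c'c'}-2H^t_{cc'}$. We start at $t=-1$ with $H=0$, which produces $G^0$. The exponent in Eq. (6) equals $(R^t_{c\sigma}+R^t_{c'\sigma}-R^t_{cc'})/2$, so $G^{t+1}_{cc}\le\exp(\max R^t)$. For $c\ne c'$, put $u_\sigma=\sqrt\theta\,p_ce^{R^t_{c\sigma}/2}$ and $v_\sigma=\sqrt\theta\,p_{c'}e^{R^t_{c'\sigma}/2}$. Then

$$R^{t+1}_{cc'}=\sum_\sigma p_\sigma\Bigl[u_\sigma^2+v_\sigma^2-2u_\sigma v_\sigma e^{-R^t_{cc'}/2}\Bigr]+\theta\eta\bigl(p_cG^{t+1}_{cc}+p_{c'}G^{t+1}_{c'c'}\bigr).$$

In particular, all entries of $R^t$ stay nonnegative.

In case (i), choose $\theta>sM_j$ and $\eta$ with $\theta p_j(p_j+2\eta)\le1/e$. Suppose $\max R^t\le1$. Since $2e^{-1/2}>1$, the bracket is at most
$$u_\sigma^2+v_\sigma^2-u_\sigma v_\sigma\le\max(u_\sigma,v_\sigma)^2\le e\theta p_j^2.$$
Hence $\max R^{t+1}\le e\theta p_j(p_j+2\eta)\le1$.

In case (ii), take $r=1/C$, $\theta p_j^2=1-\varepsilon/2$ and $\eta=r^2p_j$. Suppose $\max R^t\le r$. The bracket equals $(u_\sigma-v_\sigma)^2+2u_\sigma v_\sigma(1-e^{-R^t_{cc'}/2})$, so

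$$\max R^{t+1}\le(1-\varepsilon/2)\bigl[(e^{r/2}-1+r)^2+re^r+2r^2e^r\bigr].$$

This is $(1-\varepsilon/2)r+O(r^2)$, which is at most $r$ for large $C$. ∎

### C. The barrier for local estimators

Consider a root with label at least $j$, and keep only its connected component of nodes with labels at least $j$. Each kept node has Poisson$(b\pi_i)$ children of label $i<j$, whatever its own label. The rest of the tree, including its revealed labels, therefore carries no further information about the root.

Let $\tilde P^t_c$ be the law of the unlabeled component to depth $t$, and let $\tilde P^t=\sum_cp_c\tilde P^t_c$. These laws have the same countable support. Define the Gram matrix

$$\Gamma^t_{cc'}=\sum_T\frac{\tilde P^t_c(T)\tilde P^t_{c'}(T)}{\tilde P^t(T)}.$$

We show by induction that $\Gamma^t\preceq G^t$ in the positive semidefinite order. Equality holds at $t=0$. The subtrees below the root have intensity $\tilde\mu_c=bM_j\tilde P^t+\delta\pi_c\tilde P_c^t$. Convexity gives $1/\tilde P^{t+1}\le\sum_\sigma p_\sigma/\tilde P^{t+1}_\sigma$. Summing over the independent Poisson counts of subtrees, we obtain

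$$\Gamma^{t+1}\preceq\sum_\sigma p_\sigma\Bigl(\sum_T\frac{\tilde P_c^{t+1}\tilde P_{c'}^{t+1}}{\tilde P_\sigma^{t+1}}\Bigr)_{cc'}=\sum_\sigma p_\sigma\Bigl(\exp\sum_T\frac{(\tilde\mu_c-\tilde\mu_\sigma)(\tilde\mu_{c'}-\tilde\mu_\sigma)}{\tilde\mu_\sigma}\Bigr)_{cc'}.$$

For each $\sigma$ the exponents form a Gram matrix. It increases in the semidefinite order if the denominator is replaced by the smaller $bM_j\tilde P^t$. The result is the exponent in Eq. (6), with $H^t$ replaced by $(sM_jp_cp_{c'}\Gamma^t_{cc'})_{cc'}\preceq H^t$. By the Schur product theorem, the entrywise exponential preserves the order of positive semidefinite matrices. This completes the induction.

Lemma 1 now gives $\Gamma^t_{kk}\le e$. By Cauchy–Schwarz, a local estimator satisfies

$$\mathbb E[f\mid\psi_1=k]^2\le e\,\mathbb E[f^2\mid\psi_1\ge j]\le e\,\mathbb E[f^2]/M_j,$$

which is the first claim of Theorem 1. Appendix A proves Eq. (4).

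## IV. Detecting small communities using belief propagation

Since BP computes the posterior on the tree, Theorem 2 follows if we construct any accurate test of finite depth. We attach an independent uniform mark in $[0,1]$ to each edge. Marks do not change the posterior, but they let us divide the children among several tasks. Under $P_c$, the children with marks in an interval $J$ form a Poisson process of intensity $|J|\mu_c$, independently for disjoint intervals.

A *statistic* is a square-integrable function of the marked tree up to some finite depth. We call a statistic $F$ a *$k$-separator* if $\mathbb E_cF=\mathbb 1\{c=k\}$ for every $c$. Its *cost* is $\mathbb EF^2/\pi_k$.

A separator exists for each $k\le K$. Indeed, under $P_c$ the root degree is Poisson with mean $d_c=b+\delta\pi_c$, and its $r$th falling factorial has mean $d_c^r$. Some polynomial in the degree therefore has mean $\prod_{c'\ne k}(d_c-d_{c'})/(d_k-d_{c'})=\mathbb 1\{c=k\}$. This is our only use of distinct sizes.

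Write $F(v)$ for the value of $F$ on the subtree at child $v$. For a separator $F$, put

$$S_JF=\frac{\sum_{v\in J}F(v)-|J|\,b\,\mathbb EF}{|J|\,\delta\pi_k}.$$

By Eq. (3), $S_JF$ is again a separator, and

$$\mathrm{Var}_c(S_JF)=\frac{b\,\mathbb EF^2+\delta\pi_c\mathbb E_cF^2}{|J|\,\delta^2\pi_k^2}. \tag{7}$$

The next lemma is a weighted form of the Kesten–Stigum second-moment argument. The one after it is the standard median-of-means device.

**Lemma 2.** *Let $W$ be a statistic that ignores the children of the root with marks in $J$. Put $m_c=\mathbb E_cW$, $w_c=\mathbb E_cW^2$ and $\bar w=\mathbb EW^2$. Suppose that $m_k>0$ and*

$$\vartheta:=\frac{b\bar w+\delta\max_c\pi_cw_c}{|J|\,m_k^2\delta^2\pi_k^2}<1.$$

*Then there is a $k$-separator of cost at most $2w_k/[m_k^2(1-\vartheta)]$.*

*Proof.* Given the root label, $W$ and $S_JF$ are independent. Thus $F'=W\,S_JF/m_k$ is a separator whenever $F$ is. By Eq. (7),

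$$\mathbb EF'^2=m_k^{-2}\sum_c\pi_cw_c\bigl(\mathrm{Var}_c(S_JF)+\mathbb 1\{c=k\}\bigr)\le\vartheta\,\mathbb EF^2+\pi_kw_k/m_k^2.$$

Finitely many iterations, starting from any separator, give the bound. ∎

**Lemma 3.** *Suppose there is a $k$-separator of cost at most $\nu$, and let $L=\lfloor|J|s_0\pi_k/(16\nu)\rfloor$. Then some test for root label $k$, using only the children with marks in $J$, errs with probability at most $e^{-L/8}$ under every $P_c$.*

*Proof.* We may assume $L\ge1$. Divide $J$ into $L$ equal intervals $J'$. Since $\pi_c\mathbb E_cF^2\le\mathbb EF^2$, Eq. (7) gives $\mathrm{Var}_c(S_{J'}F)\le L\nu/(|J|s_0\pi_k)\le1/16$. The independent tests $S_{J'}F>1/2$ thus each err with probability at most $1/4$. Take their majority and apply Hoeffding's inequality. ∎

*Proof of Theorem 2.* Divide $[0,1]$ into intervals $J_0,J_1$ of length $\beta_0=\varepsilon/10$ and an interval $J_2$ of length $\beta=1-\varepsilon/5$. Note that $\beta(1+\varepsilon)\ge1+\varepsilon/2$.

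We show by induction on $k\le K$ that there is a $k$-separator of cost at most $\nu_0=\max(10/\varepsilon,\nu_1)$. Here $\nu_1$ is a constant from Appendix B that depends only on $\varepsilon$. In this proof and in Appendix B, $o(1)$ refers to $C\to\infty$ at fixed $\varepsilon$, uniformly in $k$ and in the model parameters.

Assume the claim for all earlier communities. Lemma 3 gives a test for each of them that uses only $J_0$. By Eq. (5), each test errs with probability at most

$$e^{1/8}(\pi_K/2)^{C\beta_0/(128\nu_0)}=o(\pi_K). \tag{8}$$

Let $U$ be the indicator that all these tests say "no", and let $\omega_c=\mathbb E_cU$. There are fewer than $1/\pi_K$ tests. Hence $\omega_c=o(\pi_K)$ for $c<k$, and $\omega_c=1-o(1)$ for $c\ge k$. It follows that

$$\begin{gathered}
\sum_c\pi_c\omega_c=(1+o(1))M_k,\qquad\max_c\pi_c\omega_c\le\pi_k,\\
\sum_c(\pi_c\omega_c)^2\le(\zeta_k+o(1))\pi_kM_k.
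\end{gathered} \tag{9}$$

Also $1/(\delta\pi_k)\le1/(s_0\pi_K)=o(1)$.

In case (i), apply Lemma 2 with $W=U$ and $J=J_2$. Then

$$\vartheta\le\frac{1+o(1)}{\beta\gamma_k}+o(1)\le1-\frac\varepsilon4,$$

and we obtain a separator of cost at most $10/\varepsilon$. In case (ii), Appendix B constructs a better weight $W$ and obtains cost at most $\nu_1$. This closes the induction.

Lemma 3 and Eq. (8) now give, for each $k\le K$, a finite-depth test with error probability $o(\pi_K)\le\varepsilon\pi_k$. At that depth or any greater one, the posterior rule used by BP is at least as accurate. ∎

## V. Comparison with the eigenvalue criterion

We now let $s\to\infty$ with $a/b$ bounded, after taking $n\to\infty$. Then $s_0$ and $s$ have the same order. We say that a range of communities is *recovered* if BP, run long enough, has relative error tending to zero uniformly on that range. It is *out of reach* if the correlations of all the estimators in Theorem 1 tend to zero uniformly on it.

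### A. Power-law sizes

**Corollary 1.** *Let $\pi_k=k^{-\alpha}/Z$ for $1\le k\le q$, and fix $\varepsilon\in(0,1)$.*

*(a) Let $\alpha>1$ and $K_*=[(\alpha-1)s/Z]^{1/(1+\alpha)}$, and suppose $q/K_*\to\infty$. The communities $k\le(1-\varepsilon)K_*$ are recovered, and those with $k\ge(1+\varepsilon)e^{1/(1+\alpha)}K_*$ are out of reach. In contrast, $K_{\rm sp}=\Theta(s^{1/(2\alpha)})$.*

*(b) Let $0<\alpha\le1$, and let $K_*$ be an index with $\gamma_{K_*}\to1/e$, $K_*\to\infty$ and $q/K_*\to\infty$. The communities $k\le(1-\varepsilon)K_*$ are recovered, and those with $k\ge(1+\varepsilon)K_*$ are out of reach.*

*Proof.* (a) Comparison with an integral gives $ZM_k\le k^{-\alpha}+k^{1-\alpha}/(\alpha-1)$, with asymptotic equality when $k$ has order $K_*$. Thus $1/\gamma_k\le(k/K_*)^{1+\alpha}+o(1)$ uniformly for $k\le K_*$. For $j$ of order $K_*$ we have $1/\gamma_j\sim(j/K_*)^{1+\alpha}$ and $\pi_j/M_j\to0$. Moreover $s\pi_j$ has order $K_*\gg\log s$, so Eq. (5) holds. Case (i) of each theorem applies, and Eq. (1) gives $K_{\rm sp}$.

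(b) For every $k$ we have $M_k/\pi_k\ge k\log(q/k)$. In particular, $N=M_{K_*}/\pi_{K_*}\gg K_*$. For $k\le K_*$,
$$M_k\le M_{K_*}+K_*\pi_k\le(1+o(1))N\pi_k,$$
so $\gamma_k\ge(1-o(1))(K_*/k)^\alpha/e$. Splitting the sum in $\zeta_k$ at $Lk$ gives $\zeta_k\le L^{-\alpha}+L/\log(q/k)$ for every integer $L\ge1$. Hence $\zeta_k\to0$ uniformly for $k\le K_*$. Finally, $s\pi_{K_*}\sim N/e$ and $1/\pi_{K_*}\le K_*^2+N\le2N^2$, so Eq. (5) holds and Theorem 2(ii) applies.

For $j=\lceil(1+\varepsilon)K_*\rceil$ we have $M_j\sim M_{K_*}$. Thus $\gamma_j\to(1+\varepsilon)^{-2\alpha}/e$ and $\pi_j/M_j\to0$, and Theorem 1(i) applies. ∎

At $\alpha=2$, for example, the eigenvalue count grows as $s^{1/4}$. The number of recoverable communities grows as $s^{1/3}$, and it is determined to within a factor $e^{1/3}<1.4$.

### B. The largest number of recoverable communities

By Eq. (1), the eigenvalue count never exceeds $1+\sqrt s$. By Theorem 1(ii), more than $(1+\varepsilon)\sqrt s$ equal communities are all out of reach. Unequal sizes allow nearly twice as many to be recovered.

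**Corollary 2.**

*(a) Fix $\varepsilon\in(0,1)$, and let $q=\lfloor2(1-\varepsilon)\sqrt s\rfloor$ and $\pi_k\propto q+1-k$. All but the smallest $\lceil\log^2s\rceil$ communities are recovered, although $K_{\rm sp}\le\varepsilon q+2$.*

*(b) For any fixed $a>b>0$ and any sizes, let $f_1,\dots,f_q$ be local estimators or polynomials of degree $o(n^{1/3})$. As $n\to\infty$,*

$$\sum_k\mathrm{Corr}^2_{k,1}(f_k)\le2\sqrt{es}+e+o(1).$$

*Proof.* (a) With $m=q+1-k$, we have

$$\pi_k=\frac{2m}{q(q+1)},\qquad\gamma_k=\frac{4s}{q(q+1)}\cdot\frac m{m+1}.$$

For $m\ge\log^2s$, the ratio $\gamma_k$ tends to $(1-\varepsilon)^{-2}$ and $s\pi_k$ has order $m$. Theorem 2(i) applies. The inequality $s\pi_k^2>1$ requires $m>(1-\varepsilon)q$, which bounds $K_{\rm sp}$.

(b) Let $j$ be the first index with $\gamma_j<1/e$, or $q+1$ if there is none. For $k<j$,

$$\sqrt{M_k}-\sqrt{M_{k+1}}\ge\frac{\pi_k}{2\sqrt{M_k}}\ge\frac1{2\sqrt{es}}.$$

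Summing gives $j-1\le2\sqrt{es}$. By Theorem 1(i), the terms with $k\ge j$ contribute at most $e+o(1)$ in total. ∎

### C. Two classes of communities

In the constant-$p_{\rm out}$ model of Ref. [8], a fraction $\rho$ of the nodes is divided equally among $q_s$ minority communities. The first of these has residual ratio $\gamma=s\rho/q_s^2$. The eigenvalue for contrasts among them is $\delta\rho/q_s$, so the resolvable phase begins at $\gamma=\lambda_1/(\rho b)\ge1/\rho$.

For large $q_s$, Theorem 1(ii) shows that local and low-degree estimators cannot lower this boundary beyond $\gamma=1$. BP attains $\gamma=1+\varepsilon$ after an arbitrarily small perturbation makes the sizes distinct, provided that Eq. (5) holds and the majority communities satisfy Theorem 2(i).

## VI. Conclusion

The eigenvalue criterion compares a community with the noise of the whole network. Our results show that the relevant noise comes only from the communities that are no larger than it. Under the hypotheses of Theorem 2, BP continues down the size ranking while the residual ratio exceeds $1$. For every size distribution, local and low-degree estimators stop once it falls below $1/e$. For power laws with $\alpha>1$, this changes the exponent of the number of recoverable communities.

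Several questions remain. For $\alpha>1$ we have not located the threshold within $[1/e,1]$. Our recovery theorem assumes known parameters and distinct sizes, and exact ties need a nonlocal step to break the symmetry. Finally, exhaustive search works far below the Kesten–Stigum bound for many equal communities [20]. It would be interesting to know how far it reaches for a general size distribution.

## References

1. R. Guimerà, L. Danon, A. Díaz-Guilera, F. Giralt and A. Arenas, Phys. Rev. E **68**, 065103 (2003).
2. A. Clauset, M. E. J. Newman and C. Moore, Phys. Rev. E **70**, 066111 (2004).
3. P. W. Holland, K. B. Laskey and S. Leinhardt, Social Networks **5**, 109 (1983).
4. H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).
5. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).
6. C. Bordenave, M. Lelarge and L. Massoulié, Ann. Probab. **46**, 1 (2018).
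7. D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten–Stigum regime, arXiv:2610.41802.
8. J. Li and L. Peel, Detectability of minority communities in networks, arXiv:2604.18565.
9. N. Ailon, Y. Chen and H. Xu, Breaking the small cluster barrier of graph clustering, ICML (2013).
10. C. S. Mukherjee, P. Peng and J. Zhang, Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle, arXiv:2202.08522.
11. M. Zurek and Y. Chen, Gap-free clustering: sensitivity and robustness of SDP, arXiv:2308.15642.
12. M. Gösgens and M. Dreveton, Recovering small communities in the planted partition model, arXiv:2504.01663.
13. P. Zhang, C. Moore and M. E. J. Newman, Community detection in networks with unequal groups, arXiv:1509.00107.
14. Y. Deshpande and A. Montanari, Found. Comput. Math. **15**, 1069 (2015).
15. A. Montanari, J. Stat. Phys. **161**, 273 (2015).
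16. B. Hajek, Y. Wu and J. Xu, Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time, arXiv:1510.02786.
17. T. Schramm and A. S. Wein, Ann. Statist. **50**, 1833 (2022).
18. Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, arXiv:2502.14407.
19. B. Bollobás, S. Janson and O. Riordan, Random Struct. Algorithms **31**, 3 (2007).
20. J. Banks, C. Moore, J. Neeman and P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, arXiv:1607.01760.

## Appendix A: Derivation of the barrier for polynomials

This appendix proves Eq. (4). We follow the strategy of Sohn and Wein [18], which bounds the correlation by the norm of a dual certificate that may depend on the hidden labels. The new ingredient is the certificate. We build it by resampling labels one layer at a time, and its norm is controlled by Eq. (6). Fix $\theta$ and $\eta$ from Lemma 1.

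### 1. Reduction to the residual network

Let $V$ be the set of nodes with labels at least $j$. Let $\mathcal F$ consist of $V$, the labels outside $V$, and all adjacency entries with an index outside $V$. Given $\mathcal F$, the labels in $V$ are independent with law $p$, and $f$ is a polynomial of degree at most $D$ in the entries inside $V$.

Put $L_0=\{1,\dots,\ell\}$, $z=s/(n-a)$ and $\xi=2(D+2)^3z/\eta^2=o(1)$. We will show that, whenever $L_0\subseteq V$ and $z|V|\le\theta$,

$$\mathbb E[f\mid\mathcal F,\psi_{L_0}\equiv k]^2\le\frac{e^\ell}{1-\xi}\,\mathbb E[f^2\mid\mathcal F]. \tag{A1}$$

The event $L_0\subseteq V$ has probability $M_j^\ell$. The event $z|V|>\theta$ has probability $o(1)$, because $\theta>sM_j$. Cauchy–Schwarz on each of these events then gives

$$\bigl|\mathbb E[f\,\mathbb 1\{\psi_{L_0}\equiv k\}]\bigr|\le\bigl(p_k^\ell(eM_j)^{\ell/2}+o(1)\bigr)\sqrt{\mathbb Ef^2},$$

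which is Eq. (4). From now on we condition on $\mathcal F$, and all nodes lie in $V$.

### 2. A resampling identity

For a set $\mathcal A$ of node pairs, let $X_{\mathcal A}(\psi)=\prod_{uv\in\mathcal A}\mathbb 1\{\psi_u=\psi_v\}$. Let $\psi'$ be an independent labeling that equals $k$ on $L_0$ and is independent with law $p$ elsewhere. Write $\psi^L$ for the labeling equal to $\psi'$ on $L$ and to $\psi$ elsewhere.

A *history* $h$ is a sequence of disjoint, possibly empty, sets of pairs $\mathcal B_0,\mathcal B_1,\dots$ with the following properties:

- Every pair in $\mathcal B_i$ meets $L_i$.
- The layer $L_{i+1}$ consists of the endpoints of $\mathcal B_i$ outside $L_0\cup\dots\cup L_i$.
- The sequence ends at the first $i$ with $L_{i+1}=\emptyset$.

For $uv\in\mathcal B_i$, define

$$\Delta_{uv}=X_{uv}(\psi^{L_i\cup L_{i+1}})-X_{uv}(\psi^{L_{i+1}}).$$

Let $g_h(\psi)=\mathbb E[\prod_i\prod_{uv\in\mathcal B_i}\Delta_{uv}\mid\psi]$. Let $g_{\mathcal B}$ be the sum of $g_h$ over the histories with $\bigcup_i\mathcal B_i=\mathcal B$. We claim that, for every $\mathcal A$,

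$$\mathbb E[X_{\mathcal A}\mid\psi_{L_0}\equiv k]=\sum_{\mathcal B\subseteq\mathcal A}\mathbb E\bigl[g_{\mathcal B}(\psi)X_{\mathcal A\setminus\mathcal B}(\psi)\bigr]. \tag{A2}$$

The left side equals $\mathbb EX_{\mathcal A}(\psi^{L_0})$, and we expand it in rounds. At the start of round $i$, each term is the expectation of $X_{\mathcal A'}(\psi^{L_i})$ times the factors $\Delta$ selected so far. Here $\mathcal A'$ is the set of unselected pairs, and the selected factors involve only nodes in $L_0\cup\dots\cup L_i$.

For each pair in $\mathcal A'$ that meets $L_i$, write

$$X_{uv}(\psi^{L_i})=X_{uv}(\psi)+\bigl[X_{uv}(\psi^{L_i})-X_{uv}(\psi)\bigr].$$

Expand the product, and let $\mathcal B_i$ be the set of pairs that contribute the bracket. In the resulting term, exchange $\psi_v$ and $\psi'_v$ for all $v\in L_{i+1}$. This preserves the joint law and leaves the earlier factors unchanged. It turns the new brackets into $\Delta_{uv}$, and the remaining product into $X_{\mathcal A'\setminus\mathcal B_i}(\psi^{L_{i+1}})$. The layers are disjoint, so the process ends. It produces each history contained in $\mathcal A$ exactly once, which proves Eq. (A2).

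### 3. The certificate

Let $y_{uv}=\mathbb E[A_{uv}\mid\psi]=(b+\delta X_{uv})/n$, and define

$$\phi_{\mathcal A}=\prod_{uv\in\mathcal A}\Bigl(A_{uv}-\frac bn\Bigr),\qquad\chi_{\mathcal B}=\prod_{uv\in\mathcal B}\frac{A_{uv}-y_{uv}}{y_{uv}(1-y_{uv})},\qquad g=\sum_{|\mathcal B|\le D}\Bigl(\frac\delta n\Bigr)^{|\mathcal B|}g_{\mathcal B}\chi_{\mathcal B}.$$

Conditional independence of the entries gives

$$\mathbb E[\phi_{\mathcal A}\chi_{\mathcal B}\mid\psi]=\mathbb 1\{\mathcal B\subseteq\mathcal A\}\,(\delta/n)^{|\mathcal A\setminus\mathcal B|}X_{\mathcal A\setminus\mathcal B}.$$

By Eq. (A2), $\mathbb E[g\phi_{\mathcal A}]=\mathbb E[\phi_{\mathcal A}\mid\psi_{L_0}\equiv k]$ whenever $|\mathcal A|\le D$. These $\phi_{\mathcal A}$ span the polynomials of degree at most $D$. Hence $\mathbb E[f\mid\psi_{L_0}\equiv k]=\mathbb E[fg]$, and Eq. (A1) will follow from $\mathbb Eg^2\le e^\ell/(1-\xi)$.

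The $\chi_{\mathcal B}$ are orthogonal given $\psi$, and $y_{uv}(1-y_{uv})\ge(b/n)(1-a/n)$. Therefore

$$\mathbb Eg^2\le\sum_{|\mathcal B|\le D}z^{|\mathcal B|}\,\mathbb Eg_{\mathcal B}^2. \tag{A3}$$

### 4. Removal of cycles

In a history, give each $v\in L_{i+1}$ as parent the smallest $u\in L_i$ with $uv\in\mathcal B_i$. This defines a forest $T$ rooted at $L_0$, whose levels are the layers. For a parent $u$ and child $v$,

$$\Delta_{uv}=\mathbb 1\{\psi'_v=\psi'_u\}-\mathbb 1\{\psi'_v=\psi_u\}. \tag{A4}$$

Call the other $r=|\mathcal B|-|T|$ pairs *excess pairs*. Since $|T|$ is the number of non-root nodes of $\mathcal B$, the number $r$ depends only on $\mathcal B$.

A history is determined by $T$ and its excess pairs, each oriented to indicate an endpoint in whose round it was selected. Among histories with at most $D$ pairs, at most $(2D)^r$ therefore share a given $\mathcal B$, and at most $(D+2)^{2r}$ share given $T$ and $r$.

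Let $S$ be the set of non-root endpoints of the excess pairs, so that $|S|\le2r$. The excess factors lie in $[-1,1]$ and are functions of $(\psi,\psi'_S)$. Conditioning on these variables and applying Jensen's inequality gives

$$\mathbb Eg_h^2\le\Phi(T,S):=\mathbb E\Bigl[\mathbb E\Bigl[\prod_{uv\in T}\Delta_{uv}\Bigm|\psi,\psi'_S\Bigr]^2\Bigr].$$

Because $\eta\le1$, we have $\Phi(T,S)\le\eta^{-2r}\sum_{S'}\eta^{|S'|}\Phi(T,S')$, where $S'$ ranges over all sets of non-root nodes of $T$. Apply Cauchy–Schwarz to the sum defining $g_{\mathcal B}$ and use the two counts above. Equation (A3) becomes

$$\mathbb Eg^2\le\sum_{r\ge0}\xi^r\sum_{|T|\le D}\sum_Sz^{|T|}\eta^{|S|}\Phi(T,S). \tag{A5}$$

### 5. The sum over forests

Call the nodes of $S$ flagged. Let $\psi''$ be a copy of $\psi'$ that agrees with it on the flagged nodes and is independent of it on the other non-root nodes. Then $\Phi(T,S)$ is the expectation of the product of the factors (A4) for both $\psi'$ and $\psi''$, with a common $\psi$. It factorizes over the $\ell$ trees of $T$.

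Let $\tau$ be the isomorphism type of one flagged rooted tree, with $|\tau|$ edges and flagged set $S(\tau)$. Let $\Phi_\tau(c,c')$ be the same expectation when the root has $\psi'=c$ and $\psi''=c'$. We claim that

$$\sum_{\tau:\ \mathrm{depth}\le t}\frac{\theta^{|\tau|}\eta^{|S(\tau)|}}{|\mathrm{Aut}\,\tau|}\,\Phi_\tau(c,c')=G^t_{cc'}. \tag{A6}$$

The sum converges absolutely, since $|\Phi_\tau|\le1$ and the weights sum to a finite tower of exponentials. Both sides equal $1$ at $t=0$.

Given that the root has $\psi=\sigma$, its branches are independent. An unflagged child with subtree $\tau'$ contributes

$$\sum_{x,y}p_xp_y\bigl(\mathbb 1\{x=c\}-\mathbb 1\{x=\sigma\}\bigr)\bigl(\mathbb 1\{y=c'\}-\mathbb 1\{y=\sigma\}\bigr)\Phi_{\tau'}(x,y).$$

For a flagged child, $p_xp_y$ is replaced by $p_x\mathbb 1\{x=y\}$. Assume Eq. (A6) at depth $t$. The weighted sum over one branch is then $H^t_{cc'}-H^t_{c\sigma}-H^t_{\sigma c'}+H^t_{\sigma\sigma}$. Summing over multisets of branches exponentiates this expression, and averaging over $\sigma$ gives $G^{t+1}_{cc'}$. This proves Eq. (A6).

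A flagged forest with $m$ non-root nodes has at most $|V|^m/|\mathrm{Aut}|$ labeled copies, where automorphisms fix the roots. We also have $z|V|\le\theta$ and $\Phi_\tau(k,k)\ge0$. The sum over $T$ and $S$ in Eq. (A5) is therefore at most $(G^D_{kk})^\ell$, which is at most $e^\ell$ by Lemma 1. This proves Eq. (A1) and completes Theorem 1. ∎

## Appendix B: Construction of the weight for a diffuse tail

This appendix supplies case (ii) of the induction in Sec. IV. The construction reproduces the recursion $y\mapsto\gamma e^y$ known for a single hidden community [14–16], while controlling the effect of the other communities. We may assume $\gamma_k\le2$, since otherwise case (i) applies.

Start from $W_0=U$. Given $W_t$, with moments $m_c,w_c,\bar w$ as in Lemma 2, define

$$\kappa=\frac{\delta\pi_km_k}{b\bar w},\qquad y_t=\frac{s\pi_k^2m_k^2}{\bar w},\qquad W_{t+1}=U\,e^{-\beta b\kappa\,\mathbb EW_t}\prod_{v\in J_2}\bigl(1+\kappa W_t(v)\bigr).$$

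For a Poisson process of intensity $\mu$, we have $\mathbb E\prod_v(1+F(v))=\exp\int F\,d\mu$. Given the root label, $U$ is independent of the product. Since $\kappa\delta\pi_km_k=\kappa^2b\bar w=y_t$, the moments of $W_{t+1}$ are

$$\begin{aligned}
m'_c&=\omega_c\exp\Bigl(\beta y_t\frac{\pi_cm_c}{\pi_km_k}\Bigr),\\
w'_c&=\omega_c\exp\Bigl(\beta y_t\Bigl[1+\frac{2\pi_cm_c}{\pi_km_k}+\frac{\delta\pi_cw_c}{b\bar w}\Bigr]\Bigr).
\end{aligned} \tag{B1}$$

Let $B_0=1$ and $B_{t+1}=\exp(28B_t^3)$. We claim that the moments $m_c$ and $w_c$ of $W_t$ lie in $[\omega_c,B_t\omega_c]$. This holds at $t=0$. Assume it at step $t$. For large $C$, Eq. (9) and the estimates beside it give

$$\omega_k\ge\frac12,\qquad\bar w\ge\frac{M_k}2,\qquad\frac{\delta\pi_k}{bM_k}=\frac{\gamma_k}{\delta\pi_k}\le1,\qquad h_c:=\frac{\pi_c\omega_c}{\pi_k}\le1.$$

Hence $y_t\le4B_t^2$, and the last two terms in the bracket of Eq. (B1) sum to at most $6B_th_c$. It follows that

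$$\omega_c\le m'_c\le w'_c\le\omega_c\exp\bigl(\beta y_t+24B_t^3h_c\bigr)\le B_{t+1}\omega_c,$$

which proves the claim.

By convexity, $\exp(24B_t^3h_c)\le1+B_{t+1}h_c$. Using Eq. (9) and $\zeta_k\le1/C$, we obtain, for each fixed $t$,

$$\sum_c\pi_cw'_c\le e^{\beta y_t}\sum_c\pi_c\omega_c(1+B_{t+1}h_c)=(1+o(1))\,e^{\beta y_t}M_k.$$

On the other hand, $m'_k=\omega_ke^{\beta y_t}$. The inequality $e^x\ge ex$ and the bound $e\beta\gamma_k\ge1+\varepsilon/2$ now give

$$y_{t+1}\ge(1-o(1))\gamma_ke^{\beta y_t}\ge(1+\varepsilon/4)\,y_t.$$

We start from $y_0=(1+o(1))\gamma_k\ge1/3$. Choose $t_*$, depending only on $\varepsilon$, such that $(1+\varepsilon/4)^{t_*}\ge12/\beta_0$. For large $C$ we then have $y_{t_*}\ge4/\beta_0$.

The weight $W_{t_*}$ ignores the children of the root with marks in $J_1$. We may therefore apply Lemma 2 with $J=J_1$, where

$$\vartheta\le\frac1{\beta_0y_{t_*}}+\frac{4B_{t_*}}{\beta_0\delta\pi_k}\le\frac12.$$

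This yields a $k$-separator of cost at most $4w_k/m_k^2\le8B_{t_*}=:\nu_1$. The constant $\nu_1$ depends only on $\varepsilon$, as the induction in Sec. IV requires. ∎
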